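\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\sA}{\mathscr A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fD}{\mathfrak D}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\ff}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ct}[1]{\overset{#1}{\frown}}
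\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\begin{center}
{\Large\bf Quantum rotatable arrays and the free Wigner chaos:\\[3pt] representation and classification in the tracial case}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small\noindent{\bf Abstract}: We prove a free counterpart of Kallenberg's representation of rotatable arrays by multiple Wiener-It\^o integrals. Consider infinite arrays of arbitrary finite orders, with entries in a separable tracial von Neumann algebra, whose joint law is invariant under the free orthogonal quantum groups. We show that each array is a finite sum of operator-valued multiple Wigner integrals multiplied by Kronecker symbols, and that the entries generate exactly a corner of an operator-valued semicircular algebra. The representation involves a semifinite von Neumann algebra, a projection and a sequence of bimodules. These data can be chosen connected. They are then unique up to stable isomorphism, and they classify the families up to equivariant isomorphism. We also extend the multidimensional fourth moment theorem of Nourdin, Peccati and Speicher to uniformly bounded harmonic arrays in ergodic families.

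\medskip

\noindent{\bf Key words}: Fourth Moment Condition; Free Orthogonal Quantum Group; Free Probability; Hilbert Bimodules; Rotatable Arrays; Wigner Chaos.

\medskip

\noindent{\bf 2020 Mathematics Subject Classification:} 46L54, 46L67, 60G09, 60H05.}

\section{Introduction}

Write $H=L^2(\RR_+)$, and let $I^W(f)$, $f\in H^{\otimes n}$, be the multiple Wiener-It\^o integral with respect to a Brownian motion. As a process indexed by $f$, it is {\it rotatable}: its law does not change when $f$ is replaced by $U^{\otimes n}f$, with $U$ orthogonal. The next theorem, which extends work of Aldous \cite{Ald} on matrices, shows that this symmetry accounts for the whole structure of the Wiener chaos.

\begin{theorem}[See \cite{Kal95} and {\cite[Chapter 8]{Kal}}]\label{t:Kal}
A linear random functional on $H^{\otimes n}$, continuous in probability, is rotatable if and only if it has the law of a sum of multiple Wiener-It\^o integrals
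\[
f\longmapsto\sum_\pi\Big(\bigotimes_{B\in\pi}\eta_{|B|}\Big)(\alpha_\pi\otimes f).
\]
Here $\pi$ runs over the partitions of $\{1,\dots,n\}$ into ordered blocks, the $\eta_k$ are independent isonormal processes on $H\otimes H^{\otimes k}$, and the random kernels $\alpha_\pi\in H^{\otimes\pi}$ are independent of the $\eta_k$. In the ergodic case, the kernels can be taken deterministic.
\end{theorem}

In free probability, the role of $I^W$ is played by the multiple Wigner integral $I^S$ of \cite{BS}. The fourth moment theorems and transfer principles of \cite{KNPS,NPS} exhibit a close parallel between the two. Their proofs rest on the fact that a joint moment of Wigner integrals is a sum over non-crossing pairings. If the pairings are allowed to carry arbitrary weights, one obtains exactly the arrays whose law is invariant under Wang's free orthogonal quantum groups $O_N^+$ \cite{Wang}. Such arrays are called {\it quantum rotatable} (see Definition \ref{d:qr}).

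It is therefore natural to ask whether this symmetry characterizes the Wigner chaos. Following the free de Finetti theorem \cite{KS}, the extension of the theory of invariant arrays to quantum groups was proposed in \cite{BCS}. For $O_N^+$, the closest earlier results concern the orders one and two.

\begin{theorem}[See \cite{Cur,CS}]\label{t:CS}
\begin{itemize}
\item[\rm(A)] An infinite sequence of self-adjoint variables is quantum rotatable if and only if its terms are free, identically distributed and centered semicircular, with amalgamation over some subalgebra.
\item[\rm(B)] A self-adjoint family of infinite matrices is quantum rotatable if and only if there is a subalgebra $B$, with a state-preserving conditional expectation, such that for every $N$ the $N\times N$ corners of the matrices are free from $M_N(B)$ over $B$.
\end{itemize}
\end{theorem}

Part (B) is specific to matrices, and is not a representation by multiple integrals. Two examples indicate what such a representation has to contain.

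The first comes from \cite[Theorem 1.3]{NPS}. Let $\alpha_N\in H^{\otimes k}$ be mirror symmetric unit vectors whose non-trivial contractions tend to zero, and identify $H\otimes H$ with $H$. Then the quantum rotatable processes $f\mapsto I^S(\alpha_N\otimes f)$ converge in law to a semicircular noise on $\RR_+^k$. Hence noises with any number of parameters must appear, as in Theorem \ref{t:Kal}.

The second has no counterpart in Theorem \ref{t:Kal}. If $s_1,s_2,\dots$ are free standard semicircular variables, free from a non-scalar $a$, then the matrix $(s_ias_j)$ is quantum rotatable and ergodic. Its law depends on the law of $a$, although $a$ does not belong to the algebra generated by the entries. Hence an auxiliary algebra of coefficients is needed even in the ergodic case.

We shall prove that nothing else occurs, and that the auxiliary algebra can be reconstructed from the arrays. {\it From now on, all states are faithful, normal and tracial, and all Hilbert spaces and preduals are separable.} Non-tracial states, which are allowed in Theorem \ref{t:CS}, are not treated here.

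A {\it rooted system} $\fD=(D,\Tr,e,(K_k)_{k\ge1})$ consists of a von Neumann algebra $D$ with a normal faithful semifinite trace, a projection $e\in D$ with $\Tr(e)=1$, and Hilbert $D$-bimodules $K_k$ with conjugations. Put $T_0=L^2(D)$ and
\begin{equation}\label{e:T}
T_n=\bigoplus_{k_1+\cdots+k_r=n}K_{k_1}\otimes_D\cdots\otimes_DK_{k_r},\qquad n\ge1.
\end{equation}
The system is {\it connected} if the right action of $D$ on $\bigoplus_n eT_n$ is faithful.

Each $K_k$ defines a $D$-valued semicircular noise on $\RR_+^k$, in the sense of \cite{Shl}. These noises and $D$ generate a von Neumann algebra, whose corner by $e$ is a tracial probability space $\sA_\fD$. For $\alpha\in eT_ne$ and $f\in L^2(\RR_+^n)$, there is a multiple Wigner integral $I(\alpha\otimes f)\in L^2(\sA_\fD)$; see Section \ref{ss:int}. When $D=K_1=\CC$ and $K_k=0$ for $k\ge2$, one recovers $I^S$.

Fix a real orthonormal basis $(h_i)_{i\in\NN}$ of $H$, and set $h_\bi=h_{i_1}\otimes\cdots\otimes h_{i_n}$. A kernel $\alpha\in eT_ne$ is {\it admissible} if $I(\alpha\otimes h_\bi)$ is a bounded operator for every $\bi\in\NN^n$. Let $\cX_\fD$ be the family of all arrays $\bi\mapsto I(\alpha\otimes h_\bi)$ with admissible kernels. Our main result is the following; the remaining terms are defined in Section \ref{s:def}.

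\begin{theorem}\label{t:main}
\begin{itemize}
\item[\rm(A)] For every rooted system $\fD$, the family $\cX_\fD$ is quantum rotatable and generates $\sA_\fD$. It is ergodic if and only if $eDe=\CC e$.
\item[\rm(B)] Let $\cX$ be a quantum rotatable family of arrays of arbitrary finite orders, generating a tracial $W^*$-probability space $\sA$. There are a connected rooted system $\fD$ and a trace-preserving isomorphism of $\sA$ onto $\sA_\fD$ under which every $X\in\cX$ of order $n$ becomes
\begin{equation}\label{e:rep}
X(\bi)=\sum_{\rho\in R(n)}\delta_\rho(\bi)\,I(\alpha_\rho\otimes h_{\bi\setminus\rho}),
\end{equation}
with admissible kernels $\alpha_\rho$. If $X$ is harmonic, then $X(\bi)=I(\alpha\otimes h_\bi)$ for a single kernel $\alpha$.
\item[\rm(C)] Let $\fD,\fD'$ be connected. The families $\cX_\fD$ and $\cX_{\fD'}$ are equivalent if and only if $\fD$ and $\fD'$ are stably isomorphic. Moreover, every equivalence has the form $I(\alpha\otimes f)\mapsto I(U\alpha\otimes f)$, where $U$ is induced by a stable isomorphism.
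\end{itemize}
In particular, equivalence classes of tracial quantum rotatable families are in bijection with stable isomorphism classes of connected rooted systems.
\end{theorem}

\begin{remark}
Ergodicity constrains only the corner $eDe$. Given a tracial $W^*$-probability space $(A,\tau)$, take $D=\CC e\oplus A$. Let $K_1$ be the sum of the $\CC e$-$A$ bimodule $L^2(A)$ and its conjugate, and let $K_k=0$ for $k\ge2$. The elements $a\in A\subset L^2(A)=eT_2e$ are kernels of matrices that multiply like $(s_ias_j-\delta_{ij}\tau(a))$. The family is ergodic, and $A=\End_D(eK_1)$ is invariant under stable isomorphism. By Part (C), non-isomorphic algebras $A$ give inequivalent ergodic families.
\end{remark}

The dimensions of the spaces $eT_ne$ are called the {\it multiplicities} of the family. When they are finite, the classification becomes combinatorial. By a {\it weighted graph} we mean a countable set of vertices with a root $o$, weights $\mu(v)>0$ with $\mu(o)=1$, and numbers $m_k(v,w)=m_k(w,v)$ of edges of each length $k\ge1$, such that $\sum_wm_k(v,w)<\infty$ for all $v,k$.

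\begin{corollary}\label{c:graph}
Equivalence classes of ergodic tracial quantum rotatable families with finite multiplicities are in bijection with isomorphism classes of connected weighted graphs. The $n$th multiplicity is the number of closed walks at the root of total length $n$.
\end{corollary}

\begin{remark}
De Commer and Yamashita \cite{DY} classified the ergodic actions of quantum $SU(2)$, and hence of $O_N^+$ for a fixed finite $N$, by graphs whose weights satisfy a constraint at each vertex. In Corollary \ref{c:graph} the weights are arbitrary and the edges have lengths. The matrix algebra of Section \ref{ss:rec} is modelled on the linking algebras of that categorical approach. Graded products built from contractions appear for planar algebras in \cite{GJS,JSW}. In our setting the matrix algebra may act degenerately, and its degenerate part produces the bimodules $K_k$, $k\ge2$.
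\end{remark}

Finally, the main theorem of \cite{NPS} turns out to require only symmetry, ergodicity and a norm bound. A harmonic array $X$ of order $n$ extends to a bounded linear map $f\mapsto X(f)$ from $L^2(\RR_+^n)$ to $\sA$, with $X(h_\bi)=X(\bi)$; see Lemma \ref{l:rules}.

\begin{theorem}\label{t:fourth}
Fix $n_1,\dots,n_d\ge1$. For each $k$, let $X_k^{(i)}=(X_k^{(i)})^*$, $i=1,\dots,d$, be harmonic arrays of orders $n_i$ in an ergodic tracial quantum rotatable family, and let $f_k^{(i)}\in L^2(\RR_+^{n_i})$ be mirror symmetric. Assume that the operator norms of the entries and the norms $\|f_k^{(i)}\|$ are bounded uniformly in $k$. Put $F_k^{(i)}=X_k^{(i)}(f_k^{(i)})$, and assume that $\ff(F_k^{(i)}F_k^{(j)})\to c(i,j)$ for all $i,j$. If $(s_1,\dots,s_d)$ is a semicircular family with covariance $c$, the following are equivalent as $k\to\infty$.
\begin{enumerate}
\item $(F_k^{(1)},\dots,F_k^{(d)})$ converges in distribution to $(s_1,\dots,s_d)$.
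\item $F_k^{(i)}$ converges in distribution to $s_i$ for every $i$.
\item $\ff[(F_k^{(i)})^4]\to2c(i,i)^2$ for every $i$.
\end{enumerate}
\end{theorem}

Section \ref{s:def} collects the definitions and the standard facts that we use. All the results above are proved in Section \ref{s:proofs}.

\section{Definitions and notation}\label{s:def}

\subsection{Contractions and pairings}
Hilbert spaces are now complex, with inner products linear in the first variable. For $f\in H^{\otimes n}=L^2(\RR_+^n)$, put $f^*(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$; the function $f$ is {\it mirror symmetric} if $f=f^*$. We regard multi-indices as words, and write $\bar a$ for the reversal of a word $a$. For $0\le p\le n\wedge m$, the {\it contraction} $\ct{p}$ of \cite{BS,NPS} is the continuous bilinear map $H^{\otimes n}\times H^{\otimes m}\to H^{\otimes(n+m-2p)}$ such that
\[
h_{ua}\ct{p}h_{bv}={\bf 1}_{b=\bar a}\,h_{uv}\qquad\text{for words $a,b$ of length $p$}.
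\]
It satisfies $\|f\ct{p}g\|\le\|f\|\|g\|$.

For a set $\rho$ of disjoint pairs in $[n]=\{1,\dots,n\}$, put $\delta_\rho(\bi)=\prod_{\{a,b\}\in\rho}\delta_{i_a,i_b}$, and let $\bi\setminus\rho$ be the word $\bi$ with the paired positions deleted. Let $R(n)$ be the set of non-crossing $\rho$ such that every point lying between the two points of a pair is itself paired. Let $NC_2(n)$ be the set of non-crossing pairings of $[n]$, and let $\cN_n$ be the span of the functions $\delta_\pi$, $\pi\in NC_2(n)$, on $\NN^n$. These functions are linearly independent.

As in \cite{NPS}, cut $[n_1+\cdots+n_r]$ into consecutive intervals of lengths $n_1,\dots,n_r$, and write $NC_2(n_1\otimes\cdots\otimes n_r)$ for the set of non-crossing pairings with no pair inside one interval.

\subsection{Quantum rotatable families}
An {\it array of order} $n\ge0$ in $(\sA,\ff)$ is a map $X:\NN^n\to\sA$. Adjoints and products are given by
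\[
X^*(\bi)=X(\bar\bi)^*,\qquad (X\otimes Y)(\bi\bj)=X(\bi)Y(\bj).
\]
We always assume that the entries of the family under consideration generate $\sA$.

\begin{definition}\label{d:qr}
A family $\cX$ is {\it quantum rotatable} if, for all $X_1,\dots,X_r\in\cX\cup\cX^*$ of total order $n$, the moment function $m=\ff\circ(X_1\otimes\cdots\otimes X_r)$ belongs to $\cN_n$.
\end{definition}

By Banica's description of the invariant tensors of $O_N^+$ \cite{Ban}, this means that
\[
\sum_{\bj\in[N]^n}m(\bj)\,u_{j_1i_1}\cdots u_{j_ni_n}=m(\bi)1,\qquad \bi\in[N]^n,
\]
for every $N$ and every orthogonal $N\times N$ matrix $u$ whose entries are self-adjoint operators. This is the definition used in \cite{Cur,CS}. We shall only use Definition \ref{d:qr}.

Permutations of $\NN$ preserve all moments, so they induce automorphisms of $\sA$. In particular, $\|X\|_\infty:=\sup_\bi\|X(\bi)\|$ is finite. The family is {\it ergodic} if these automorphisms fix only the scalars. An {\it equivalence} between families $\cX$ in $\sA$ and $\cX'$ in $\sA'$ is a trace-preserving isomorphism $\theta:\sA\to\sA'$ such that $\theta(\cX)\cup\cX'$ is quantum rotatable.

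For $1\le a<n$ and arrays $X,Y\in\cX$ of orders $n$ and $n-2$, define
\begin{align*}
(c_aY)(i_1,\dots,i_n)&=\delta_{i_a,i_{a+1}}Y(i_1,\dots,i_{a-1},i_{a+2},\dots,i_n),\\
(t_aX)(i_1,\dots,i_{n-2})&=\lim_{j\to\infty}X(i_1,\dots,i_{a-1},j,j,i_a,\dots,i_{n-2}).
\end{align*}
The limit exists $\sigma$-weakly, because the sequence is bounded and its inner product with any monomial in the entries is eventually constant. We call $X$ {\it harmonic} if $t_aX=0$ for all $a$.

\subsection{Bimodules and rooted systems}\label{ss:bim}
We refer to \cite[Part I, Chapters 5 and 6]{Dix} and \cite[Section IX.3]{Tak} for the following facts.

A {\it Hilbert algebra} is a $*$-algebra $\fB$ with an inner product such that $\la x^*,y^*\ra=\la y,x\ra$ and $\la xy,z\ra=\la y,x^*z\ra$, left multiplications are bounded, and products span a dense subspace. The left multiplications generate a von Neumann algebra $D\supset\fB$. It has a normal faithful semifinite trace with $\Tr(y^*x)=\la x,y\ra$, and $L^2(D)$ is the completion of $\fB$. A dense $*$-subalgebra of $\fB$ gives the same algebra and trace.

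A Hilbert $D$-bimodule $K$ carries commuting normal left and right actions of $D$. A {\it conjugation} is an antiunitary involution with $(a\xi b)^*=b^*\xi^*a^*$. A vector $\xi$ is {\it bounded} if $d\mapsto\xi d$ and $d\mapsto d\xi$ extend to bounded maps on $L^2(D)$; for a right module, only the first condition is imposed. Bounded vectors are dense. Write $\lambda_\xi$ for the first of these maps, and $(\xi|\eta)=\lambda_\xi^*\lambda_\eta\in D$.

The relative tensor product is determined by
\[
\la\xi\otimes\zeta,\eta\otimes\zeta'\ra=\la\zeta,(\xi|\eta)\zeta'\ra.
\]
The vector $\xi\otimes\zeta$ is continuous in each factor when the other is a fixed bounded vector. For a rooted system, the formula $(\xi_1\otimes\cdots\otimes\xi_r)^*=\xi_r^*\otimes\cdots\otimes\xi_1^*$ defines a conjugation on $T_n$.

If $E$ is a right $D$-module, the commutant $\End_D(E)$ has a normal faithful semifinite trace with $\Tr(\lambda_\alpha\lambda_\beta^*)=\la\alpha,\beta\ra$. The map $\lambda_\alpha\lambda_\beta^*\mapsto\alpha\otimes\bar\beta$ identifies its $L^2$ space with $E\otimes_D\bar E$.

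Suppose that $E$ is faithful and contains $eL^2(D)$ as a distinguished submodule. The {\it transport} $\fD^E$ is the rooted system with algebra $\End_D(E)$, with the projection onto $eL^2(D)$ in place of $e$, and with bimodules $E\otimes_DK_k\otimes_D\bar E$. Its spaces \eqref{e:T} are identified with $E\otimes_DT_n\otimes_D\bar E$ through
\begin{equation}\label{e:transport}
(\alpha\otimes\xi\otimes\bar\beta)\otimes(\alpha'\otimes\xi'\otimes\bar\beta')\longmapsto\alpha\otimes\xi(\beta|\alpha')\otimes\xi'\otimes\bar\beta'.
\end{equation}
In particular, the corners $eT_ne$ are unchanged by transport.

An {\it isomorphism} of rooted systems is a trace-preserving isomorphism $D\to D'$ taking $e$ to $e'$, together with unitaries $K_k\to K_k'$ intertwining the actions and the conjugations. The {\it stabilization} $\fD^\infty$ is the transport by $\ell^2\otimes L^2(D)$, with the first copy of $eL^2(D)$ distinguished; its algebra is $B(\ell^2)\bar\otimes D$. A {\it stable isomorphism} is an isomorphism of stabilizations. It induces unitaries $U:eT_ne\to e'T_n'e'$.

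\begin{lemma}\label{l:transport}
There is a stable isomorphism between $\fD^E$ and $\fD$ that induces the identity on every $eT_ne$.
\end{lemma}

\begin{proof}
The two stabilizations are the transports by $\ell^2\otimes E$ and $\ell^2\otimes L^2(D)$. In both modules, the complement of the distinguished copy of $eL^2(D)$ is separable, faithful and of infinite multiplicity. The two complements are therefore isomorphic. Extend an isomorphism between them by the identity on $eL^2(D)$.
\end{proof}

\subsection{Multiple Wigner integrals over a rooted system}\label{ss:int}
We follow the construction of \cite{Shl}. The full Fock space of the bimodule $\bigoplus_kK_k\otimes H^{\otimes k}$ is
\[
\cF=\bigoplus_{n\ge0}T_n\otimes H^{\otimes n}.
\]
We write $\ell(v)$ for left tensoring by a bounded vector $v$. Let $\Gamma$ be the von Neumann algebra on $\cF$ generated by the left action of $D$ and the semicircular operators
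\[
s(v)=\ell(v)+\ell(v^*)^*,\qquad v=\xi\otimes f,\quad \xi\in K_k\text{ bounded},\quad f\in H^{\otimes k}.
\]
For such vectors $v_1,\dots,v_r$, put
\begin{equation}\label{e:wick}
W(v_1,\dots,v_r)=\sum_{j=0}^r\ell(v_1)\cdots\ell(v_j)\,\ell(v_{j+1}^*)^*\cdots\ell(v_r^*)^*.
\end{equation}
Since $\ell(v)^*\ell(w)=(v|w)$, we have
\[
s(v_1)W(v_2,\dots,v_r)=W(v_1,\dots,v_r)+(v_1^*|v_2)W(v_3,\dots,v_r).
\]
Also $W(v_1,\dots,v_r)^*=W(v_r^*,\dots,v_1^*)$. Thus $D$ and the operators \eqref{e:wick} span a weakly dense $*$-subalgebra of $\Gamma$.

Let $\sA_\fD$ be the restriction of $e\Gamma e$ to $e\cF e$. The operator $eW(v_1,\dots,v_r)e$ maps the unit vector $e\in T_0$ to $e(v_1\otimes\cdots\otimes v_r)e$. Hence this vector is cyclic. It is a trace vector because the conjugation is isometric, and so it is also separating. We obtain a unitary
\[
I:e\cF e\longrightarrow L^2(\sA_\fD),
\]
which is by definition the {\it multiple Wigner integral}.

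Call an element of $T_n$ {\it elementary} if it is a tensor product of bounded vectors of the $K_k$, or, when $n=0$, if it belongs to $D\cap L^2(D)$. Elementary kernels in $eT_ne$ are admissible. For elementary $\alpha\in eT_ne$ and $\beta\in eT_me$, formula \eqref{e:wick} gives
\begin{equation}\label{e:modelprod}
I(\alpha\otimes h_\bi)I(\beta\otimes h_\bj)=\sum_{p=0}^{n\wedge m}I\big((\alpha\ct{p}\beta)\otimes(h_\bi\ct{p}h_\bj)\big),
\end{equation}
where
\begin{equation}\label{e:modelct}
\alpha\ct{p}\beta=
\begin{cases}
\alpha'\otimes\ell(\alpha''^*)^*\beta&\text{if }\alpha=\alpha'\otimes\alpha''\text{ with }\alpha''\in T_p,\\
0&\text{if the cut falls inside a tensor factor of }\alpha.
\end{cases}
\end{equation}
The kernel $\alpha\ct{p}\beta$ is again elementary.

\section{Proofs of the main results}\label{s:proofs}

We first show that symmetry alone yields a chaos decomposition and a calculus of contractions. The main step is then to reconstruct a rooted system from this calculus.

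\subsection{Chaos decomposition}
Let $\cX$ be quantum rotatable. It remains so if we adjoin the constant $1$, adjoints, products, linear combinations of arrays of the same order, or the arrays $c_aY$. It also remains so if we adjoin $t_aX$, or an $\sA$-valued array that is an entrywise $L^2$-limit of arrays of $\cX$.

To check the last two assertions, pass to the limit in one factor of a moment at a time. For $t_aX$, note that $\delta_\pi(\dots,j,j,\dots)$ vanishes for large $j$ unless the two positions carrying $j$ are paired together, in which case that pair is removed. For $L^2$-limits, note that $x\mapsto\ff(yxz)$ is $L^2$-continuous and that $\cN_n$ is closed under pointwise limits.

By Zorn's lemma, some quantum rotatable family containing $\cX$ is closed under all these operations. Let $\cP=\cP(\cX)$ be the smallest one, and let $P_n$ be the space of its harmonic arrays of order $n$.

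\begin{proposition}\label{p:chaos}
\begin{enumerate}
\item Every $X\in\cP$ of order $n$ has the form $X(\bi)=\sum_{\rho\in R(n)}\delta_\rho(\bi)x_\rho(\bi\setminus\rho)$, with harmonic $x_\rho\in\cP$.
\item If $x_j\in P_{n_j}$, then $\ff\circ(x_1\otimes\cdots\otimes x_r)$ is a linear combination of the $\delta_\pi$ with $\pi\in NC_2(n_1\otimes\cdots\otimes n_r)$.
\item There is an inner product on $P_n$, with completion $V_n$, such that $x\otimes h_\bi\mapsto x(\bi)$ identifies $\bigoplus_nV_n\otimes H^{\otimes n}$ with $L^2(\sA)$. Moreover,
\[
P_n=\{v\in V_n: v\otimes h_\bi\in\sA\text{ for all }\bi\}.
\]
\item If $\mathcal Y\supset\cX$ is a quantum rotatable family in $\sA$, then $\cP(\mathcal Y)=\cP(\cX)$.
\item The family $\cX$ is ergodic if and only if $V_0=\CC$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $q_a=c_at_a$. Replacing a factor $X$ by $q_aX$ in a moment function $\sum w_\pi\delta_\pi$ retains exactly those $\pi$ that pair the positions $a,a+1$ of $X$. An array is determined by its moments with products of arrays of $\cX$, so the $q_a$ are commuting idempotents. Hence $\prod_a(1-q_a)X$ is harmonic, and it differs from $X$ by a sum of arrays $c_aY_a$ with $Y_a\in\cP$. Induction on $n$ proves (1).

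A non-crossing pairing with a pair inside an interval has a pair of neighbours inside that interval. Together with the description of $q_a$, this proves (2).

The set $NC_2(m\otimes n)$ is empty for $m\ne n$, and consists of the nested pairing for $m=n$. Therefore $\ff(y(\bj)^*x(\bi))={\bf1}_{\bi=\bj}\la x,y\ra$ for an inner product on each $P_n$. The resulting isometry is onto by (1). The description of $P_n$ follows from the closure of $\cP$ under $L^2$-limits and the weak convergence $h_{ujjv}\to0$. This proves (3).

In (4), we have $V_n(\cX)\subset V_n(\mathcal Y)$, and both sequences decompose $L^2(\sA)$. They are thus equal, and we conclude by (3) and (1). Finally, the vectors of $\bigoplus_nV_n\otimes H^{\otimes n}$ fixed by all permutations are those of $V_0$, and $P_0$ is dense in $V_0$. This proves (5).
\end{proof}

We write $x(f)$ for the element $x\otimes f$ of $L^2(\sA)$, and $\|x\|$ for the norm of $V_n$.

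\begin{lemma}\label{l:rules}
For $x\in P_n$ and $f\in H^{\otimes n}$, the element $x(f)$ belongs to $\sA$, with operator norm at most $(n+1)\|x\|_\infty\|f\|$. There are bilinear maps $\ct{p}:P_n\times P_m\to P_{n+m-2p}$ such that
\begin{equation}\label{e:prod}
x(f)y(g)=\sum_{p=0}^{n\wedge m}(x\ct{p}y)(f\ct{p}g).
\end{equation}
For $x\in P_n$ and $y\in P_m$, the following rules hold whenever their terms are defined:
\begin{align}
&\|x\ct{p}y\|\le\min\big(\|x\|_\infty\|y\|,\ \|x\|\|y\|_\infty\big),\tag{R0}\\
&(x\ct{p}y)^*=y^*\ct{p}x^*,\qquad\la x^*,y^*\ra=\la y,x\ra,\tag{R1}\\
&\la x\ct{p}y,z\ra=\la y,x^*\ct{n-p}z\ra=\la x,z\ct{m-p}y^*\ra,\tag{R2}\\
&(x\ct{p}y)\ct{q+r}z=x\ct{p+r}(y\ct{q}z).\tag{R3}
\end{align}
In {\rm(R3)} it is required that $p+q\le m$, and that $r=0$ unless $p+q=m$.
\end{lemma}

\begin{proof}
The set $NC_2(l\otimes n\otimes m)$ has one element if $l=n+m-2p$ with $0\le p\le n\wedge m$, and is empty otherwise. In the first case, for $z\in P_l$ and basis tensors $f,g,h$,
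\[
\la x(f)y(g),z(h)\ra=w(x,y,z)\la f\ct{p}g,h\ra.
\]
Define $x\ct{p}y\in V_l$ as the coefficient of $h_1^{\otimes l}$ in $x(h_1^{\otimes n})y(h_1^{\otimes m})$. Then $w(x,y,z)=\la x\ct{p}y,z\ra$. This gives (R0), and \eqref{e:prod} for basis tensors.

Each $(x\ct{p}y)\otimes h_\bi$ is a homogeneous component of an entry of $x\otimes y$, so it belongs to $\sA$ by Proposition \ref{p:chaos}(1). Hence $x\ct{p}y\in P_l$.

If $f$ is a finite combination of basis tensors, \eqref{e:prod} and (R0) express left multiplication by $x(f)$ as a sum of $n+1$ operators of norm at most $\|x\|_\infty\|f\|$. This is the usual proof of the Haagerup inequality, as in \cite{BS}. The norm bound and \eqref{e:prod} extend to all $f,g$ by continuity.

Rules (R1) and (R2) follow from traciality, applied to entries with all indices equal to $1$. For (R3), choose words $u,t,a,b,c,v$ with all letters distinct, where $t,a,b,c$ have lengths $r,p,m-p-q,q$, and consider
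\[
x(uta)\,y(\bar abc)\,z(\bar c\,\bar t\,v).
\]
Expand this product by \eqref{e:prod} in the two possible orders. The coefficient of $h_{ubv}$ is the left side of (R3) in one expansion, and the right side in the other.
\end{proof}

Rules (R1)--(R3) also hold for contractions of functions, as one checks on basis tensors.

\subsection{Reconstruction of a rooted system}\label{ss:rec}
For $n\ge0$, let $\fA_n$ be the space of finitely supported matrices
\[
x=(x_{kl})_{k,l\ge0},\qquad x_{kl}\in P_{k+n+l}.
\]
Thus the first $k$ and the last $l$ indices of an array are set aside, and only the $n$ middle ones count towards its order. For $x\in\fA_n$, $y\in\fA_m$ and $0\le p\le n\wedge m$, put
\[
(x\ct{p}y)_{kl}=\sum_jx_{kj}\ct{j+p}y_{jl},\qquad(x^*)_{kl}=(x_{lk})^*,\qquad\|x\|^2=\sum_{k,l}\|x_{kl}\|^2.
\]
Let $\mathcal W_n$ be the completion of $\fA_n$.

Rules (R1)--(R3) hold verbatim for matrices, by summing the corresponding rules for entries. For (R3), observe that $(j+p)+(l+q)\le j+m+l$, with equality exactly when $p+q=m$. By (R0), contraction on either side with a fixed $x$ has norm at most $\sum_{k,l}\|x_{kl}\|_\infty$. We may therefore allow one argument in any of the rules to lie in a completion.

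We abbreviate $x\ct{0}y$ to $xy$. This product is associative, and products of subspaces will mean linear spans. The purpose of passing to matrices is that {\it every contraction is now a product}:
\begin{equation}\label{e:key}
x\ct{p}y\in\fA_{n-p}\,\fA_{m-p},\qquad x\in\fA_n,\ y\in\fA_m.
\end{equation}
Indeed $x\ct{p}y=x'y'$, where $x'_{k,j+p}=x_{kj}$, $y'_{j+p,l}=y_{jl}$, and the other entries of $x',y'$ vanish.

For $0\le a\le n$, let $Q_a$ be the orthogonal projection of $\mathcal W_n$ onto the closure of $\fA_a\fA_{n-a}$. Note that $(Q_a\xi)^*=Q_{n-a}\xi^*$.

\begin{lemma}\label{l:Q}
For $\xi\in\mathcal W_n$, $y\in\fA_m$ and $0\le a\le n$,
\[
Q_a(\xi y)=(Q_a\xi)y,\qquad Q_{m+a}(y\xi)=y(Q_a\xi).
\]
The projections $Q_0,\dots,Q_n$ on $\mathcal W_n$ commute.
\end{lemma}

\begin{proof}
The map $R\xi=\xi y$ sends $\Ran Q_a$ into $\Ran Q_a$. By (R2), its adjoint is $z\mapsto z\ct{m}y^*$. For $u\in\fA_a$ and $v\in\fA_{n+m-a}$, rule (R3) gives $(uv)\ct{m}y^*=u(v\ct{m}y^*)$. Hence $R^*$ also sends $\Ran Q_a$ into $\Ran Q_a$, and $Q_aR=RQ_a$. The second identity follows by taking adjoints.

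If $a\le b$, $x\in\fA_b$ and $y\in\fA_{n-b}$, then $Q_a(xy)=(Q_ax)y\in\Ran Q_b$. Thus the projection $Q_a$ leaves $\Ran Q_b$ invariant, and so commutes with $Q_b$.
\end{proof}

Left multiplication is a $*$-representation of $\fA_0$ on $\mathcal W_n$, with essential subspace $\Ran Q_0$. A $*$-representation is non-degenerate on its essential subspace, so $\fA_0^{\,j}\fA_n$ is dense in $\Ran Q_0$ for all $j\ge1$. Likewise $\fA_n\fA_0^{\,j}$ is dense in $\Ran Q_n$. Define
\[
\fB_n=\fA_0\fA_n\fA_0,\qquad\cT_n=Q_0Q_n\mathcal W_n,\qquad K_n=\prod_{0<a<n}(1-Q_a)\,\cT_n\quad(n\ge1).
\]
By Lemma \ref{l:Q}, $\fB_n$ is dense in $\cT_n$. By (R1) and (R3), the spaces $\fB_n$ are stable under adjoints and contractions.

In particular, $\fB_0$ is a Hilbert algebra. Let $(D,\Tr)$ be the associated von Neumann algebra, so that $\cT_0=L^2(D)$. Let $e\in\fA_0$ be the matrix whose only non-zero entry is $e_{00}=1$. It is a projection in $\fB_0$, and $\Tr(e)=\|e\|^2=1$. Compression by $e$ retains the $(0,0)$ entry of a matrix, whence
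\begin{equation}\label{e:corner}
e\fB_ne=P_n,\qquad e\cT_ne=V_n.
\end{equation}

\begin{proposition}\label{p:system}
The spaces $\cT_n$ and $K_n$ are Hilbert $D$-bimodules with conjugations, and $\fD=(D,\Tr,e,(K_k))$ is a connected rooted system. Multiplication identifies the space $T_n$ of \eqref{e:T} with $\cT_n$, compatibly with products and conjugations.
\end{proposition}

\begin{proof}
{\it Step 1: the actions.} For $x\in\fB_n$, let $\lambda_x:\cT_0\to\cT_n$ be the bounded map $\zeta\mapsto x\zeta$. By (R2) and (R3), $\lambda_x^*\lambda_y$ is left multiplication by
\[
(x|y):=x^*\ct{n}y\in\fB_0.
\]
These operators commute with the right action of $D$ on $L^2(D)$, and the ranges of the $\lambda_x$ are total in $\cT_n$. Consequently $(\lambda_x\zeta)d:=\lambda_x(\zeta d)$ defines a normal right action of $D$ on $\cT_n$, which extends that of $\fB_0$.

Define the left action by $d\xi=(\xi^*d^*)^*$. The two actions commute on $\fB_0$, and hence on $D$ by normality. The elements of $\fB_n$ are bounded vectors. By Lemma \ref{l:Q} and normality, the $Q_a$ are bimodule maps on $\cT_n$. Thus $K_n$ is a sub-bimodule, and it is stable under the conjugation.

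{\it Step 2: products are tensor products.} For $x,y\in\fB_n$ and $\zeta,\zeta'\in\fB_m$, rules (R2) and (R3) give
\[
\la x\zeta,y\zeta'\ra=\la\zeta,x^*\ct{n}(y\zeta')\ra=\la\zeta,(x|y)\zeta'\ra.
\]
So multiplication extends to an isometric bimodule map $\cT_n\otimes_D\cT_m\to\cT_{n+m}$. These maps are associative and compatible with conjugations.

We claim that the range is $Q_n\cT_{n+m}$. It is clearly contained in this space. By Lemma \ref{l:Q}, $Q_n\cT_{n+m}=Q_0Q_{n+m}\Ran Q_n$ is the closed span of the products $xy$ with $x\in\fA_0\fA_n$ and $y\in\fA_m\fA_0$. For such a product,
\[
xy=Q_n(xy)=(Q_nx)y.
\]
Since $Q_nx$ lies in the closure of $\fA_0\fA_n\fA_0\fA_0$, the vector $xy$ lies in the closure of $\fB_n\fB_m$. This proves the claim.

{\it Step 3: decomposition.} On $\cT_n$, $n\ge1$, we have $Q_n=1$. The identity is therefore the sum of the mutually orthogonal projections
\[
(1-Q_1)\cdots(1-Q_{k-1})Q_k,\qquad k=1,\dots,n.
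\]
By Step 2, $Q_k\cT_n=\cT_k\otimes_D\cT_{n-k}$. By Lemma \ref{l:Q}, $Q_a$ acts on this space as $Q_a\otimes1$ when $a<k$. Hence
\[
\cT_n=\bigoplus_{k=1}^nK_k\otimes_D\cT_{n-k},
\]
and $\cT_n=T_n$ follows by induction.

{\it Step 4: connectedness.} An element of $e\fA_n$ is a single row with entries in $P_{n+l}$, $l\ge0$. Regard it as the $n$th row of a matrix in $\fA_0$. This defines a unitary $\bigoplus_ne\mathcal W_n\to\mathcal W_0$ commuting with right multiplication by $\fA_0$. It maps the essential subspace $\bigoplus_ne\cT_n$ onto the essential subspace $\cT_0=L^2(D)$, on which $D$ acts faithfully.
\end{proof}

We call $\fD$ the {\it canonical system} of $\cX$. By \eqref{e:corner}, its Fock space satisfies $e\cF e=\bigoplus_nV_n\otimes H^{\otimes n}=L^2(\sA)$.

\begin{proposition}\label{p:ident}
As algebras of operators on this space, $\sA_\fD=\sA$. In particular, $x(f)=I(x\otimes f)$ for all $x\in P_n$ and $f\in H^{\otimes n}$.
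\end{proposition}

\begin{proof}
Let $\cF_0\subset\cF$ be the span of the vectors $x\otimes f$ with $x\in\fB_n$, $f\in H^{\otimes n}$ and $n\ge0$. It is dense. Define a product on it by
\[
(x\otimes f)\star(y\otimes g)=\sum_p(x\ct{p}y)\otimes(f\ct{p}g).
\]
For three factors of orders $n,m,l$, both bracketings expand as sums over the triples $(p,q,r)$ allowed in (R3) that satisfy $p+r\le n$ and $q+r\le l$. By (R3) for matrices and for functions, the terms agree. Thus $\star$ is associative.

The bound on contractions with a fixed matrix does not depend on the order of the other argument. Hence right multiplication by $z\in\cF_0$ extends to a bounded operator $R(z)$ on $\cF$, and $R(w\star z)=R(z)R(w)$.

Let $\xi\in K_k$ be bounded, $f\in H^{\otimes k}$ and $v=\xi\otimes f$. We claim that
\begin{equation}\label{e:semi}
R(w)v=s(v)w,\qquad w\in\cF_0.
\end{equation}
Take $w=y\otimes g$ with $y\in\fB_m$, so that $R(w)v=\sum_p(\xi\ct{p}y)\otimes(f\ct{p}g)$. The term $p=0$ is $\ell(v)w$. If $0<p<k$, then for every $z\in\fA_{k+m-2p}$,
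\[
\la\xi\ct{p}y,z\ra=\la\xi,z\ct{m-p}y^*\ra=0,
\]
because $z\ct{m-p}y^*\in\fA_{k-p}\fA_p$ by \eqref{e:key}, while $Q_{k-p}\xi=0$. Finally,
\[
\la\xi\ct{k}y,z\ra=\la y,\xi^*z\ra\quad\text{and}\quad\la f\ct{k}g,h\ra=\la g,f^*\otimes h\ra.
\]
Hence the term $p=k$ is $\ell(v^*)^*w$; if $m<k$, that term is absent and $\ell(v^*)^*w=0$. This proves \eqref{e:semi}.

For $w,z\in\cF_0$, we deduce
\[
s(v)R(z)w=R(w\star z)v=R(z)R(w)v=R(z)s(v)w.
\]
Also $R(z)$ commutes with the left action of $\fB_0$, hence with that of $D$. So $R(z)$ commutes with $\Gamma$.

When $z=x\otimes f$ with $x\in P_n$, formula \eqref{e:prod} shows that $R(z)$ acts on $e\cF e=L^2(\sA)$ as right multiplication by $x(f)$. These elements generate $\sA$. Therefore $\sA_\fD$ commutes with the right action of $\sA$, that is, $\sA_\fD\subset\sA$. The vector $1=e$ is cyclic for $\sA_\fD$, so the trace-preserving conditional expectation onto $\sA_\fD$ is the identity.
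\end{proof}

\subsection{Uniqueness and conclusion}

\begin{proof}[Proof of Theorem \ref{t:main}, Parts {\rm(A)} and {\rm(B)}]
Given $\fD$, consider first the arrays with elementary kernels. They are closed under adjoints and generate $\sA_\fD$. Iterating \eqref{e:modelprod} expresses their moments as linear combinations of complete iterated contractions of basis tensors, with coefficients independent of the indices. Each such contraction is $\delta_\pi$ for a non-crossing pairing $\pi$. So these arrays form a quantum rotatable family.

They are harmonic, since $h_{ujjv}\to0$ weakly. Therefore $eT_ne\subset V_n$, and equality holds because both sequences decompose $L^2(\sA_\fD)$. By Proposition \ref{p:chaos}(3), $P_n$ is the space of admissible kernels, so $\cX_\fD$ is quantum rotatable. Since $V_0=eL^2(D)e$, the criterion for ergodicity follows from Proposition \ref{p:chaos}(5). This proves (A).

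Part (B) follows from Propositions \ref{p:chaos}(1), \ref{p:system} and \ref{p:ident}. Moreover $\cX\cup\cX_\fD\subset\cP(\cX)$, so $\cX$ is equivalent to $\cX_\fD$.
\end{proof}

For Part (C), we compute the canonical system of $\cX_\fD$.

\begin{proposition}\label{p:unique}
Let $\fD$ be connected, and let $E=\bigoplus_{k\ge0}eT_k$, with distinguished submodule $eT_0$. The canonical system $\widehat\fD$ of $\cX_\fD$ is isomorphic to $\fD^E$, by an isomorphism inducing the identity on every $V_n=eT_ne$.
\end{proposition}

\begin{proof}
We put hats on the algebra, projection and bimodules $K_n$ of the canonical system. We have $\mathcal W_n=\bigoplus_{k,l}eT_{k+n+l}e$. Comparing \eqref{e:modelprod} with \eqref{e:prod}, we see that contractions of elementary kernels are given by \eqref{e:modelct}. We claim that, in $\mathcal W_n$,
\begin{equation}\label{e:range}
\Ran Q_a=\bigoplus_{k,l}eT_{k+a}\otimes_DT_{n-a+l}\,e.
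\end{equation}
For matrices with elementary entries, the inclusion $\subset$ follows from \eqref{e:modelct}. It extends to all matrices by the separate continuity of the product.

For the other inclusion, take elementary $\alpha\in eT_{k+a}$, $\beta,\gamma\in eT_j$ and $\eta\in T_{n-a+l}e$. Then
\[
(\alpha\otimes\beta^*)\ct{j}(\gamma\otimes\eta)=\alpha\otimes(\beta|\gamma)\eta,
\]
and this vector, placed in position $(k,l)$, belongs to $\fA_a\fA_{n-a}$. As $j,\beta,\gamma$ vary, the elements $(\beta|\gamma)$ span a two-sided ideal of $D$, whose weak closure is $Dz$ for a central projection $z$. Since $\|\beta(1-z)\|^2=\Tr((1-z)(\beta|\beta))=0$ for all $\beta$, connectedness gives $z=1$. This proves \eqref{e:range}.

In other words, in the $(k,l)$ entry, $Q_a$ retains those summands of \eqref{e:T} for which $k+a$ is a partial sum, possibly empty, of $k_1,\dots,k_r$. Identifying $\bar E$ with $\bigoplus_lT_le$ by $\bar\beta\mapsto\beta^*$, we obtain
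\[
\cT_n=E\otimes_DT_n\otimes_D\bar E,\qquad\widehat K_n=E\otimes_DK_n\otimes_D\bar E.
\]
The conjugations agree, and by \eqref{e:modelct} the matrix product of elementary tensors is the product \eqref{e:transport}.

Let $\mathfrak S\subset\fA_0$ be spanned by the $\alpha\otimes\bar\beta$ with $\alpha,\beta\in E$ elementary. As a $*$-algebra with inner product, it coincides with the span of the operators $\lambda_\alpha\lambda_\beta^*$, which is dense in $L^2(\End_D(E))$. Hence $\mathfrak S^3$ is a dense $*$-subalgebra both of $\fB_0$ and of the Hilbert algebra of square-integrable elements of $\End_D(E)$. It follows that $\widehat D=\End_D(E)$, with the same trace. The actions on $\cT_n$ agree on $\mathfrak S^3$, and so everywhere by normality. Finally, $\widehat e=\lambda_e\lambda_e^*$ is the projection onto $eT_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}, Part {\rm(C)}]
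Let $\theta$ be an equivalence between $\cX_\fD$ and $\cX_{\fD'}$. By Proposition \ref{p:chaos}(4), it maps $\cP(\cX_\fD)$ onto $\cP(\cX_{\fD'})$. It thus gives bijections $U:P_n\to P_n'$ that preserve inner products, adjoints and contractions, and satisfy $\theta(I(\alpha\otimes f))=I(U\alpha\otimes f)$.

The canonical system was built from these structures alone, so $U$ extends to an isomorphism $\widehat\fD\to\widehat{\fD'}$. By Proposition \ref{p:unique} and Lemma \ref{l:transport}, $U$ is induced by a stable isomorphism between $\fD$ and $\fD'$.

Conversely, an isomorphism of rooted systems clearly induces an equivalence, so it remains to compare $\fD$ with $\fD^\infty$. Both have the same space $e\cF e$. The elementary kernels of $\fD$ are elementary for $\fD^\infty$, with the same contractions \eqref{e:modelct}. Thus $\sA_\fD\subset\sA_{\fD^\infty}$. Equality follows from cyclicity, and then $\cX_\fD=\cX_{\fD^\infty}$.
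\end{proof}

\begin{proof}[Proof of Corollary \ref{c:graph}]
Let $\fD$ be connected, with $eDe=\CC e$ and finite multiplicities. Since
\[
L^2(\End_D(eT_k))=eT_k\otimes_DT_ke\subset eT_{2k}e,
\]
the right action of $D$ on $eT_k$ has a finite-dimensional commutant. Its image is therefore a finite sum of type I factors. By connectedness, $D$ is a direct sum of type I factors, indexed by a countable set $\mathcal V$.

Choose a minimal projection $p_v$ in each factor, with $p_o=e$, and put
\[
\mu(v)=\Tr(p_v),\qquad m_k(v,w)=\dim p_vK_kp_w.
\]
These numbers are invariant under stable isomorphism, and the conjugation makes $m_k$ symmetric. Transport by $(\sum_vp_v)L^2(D)$ reduces us to $D=\ell^\infty(\mathcal V)$. In that case $\mu$ and the $m_k$ determine the system up to isomorphism, and they can be prescribed arbitrarily.

By \eqref{e:T}, $\dim eT_np_v$ counts the walks of total length $n$ from $o$ to $v$. So the system is connected exactly when the graph is. If all the sums $\sum_wm_k(v,w)$ are finite, then so are the multiplicities. For the converse, consider the walks that go from $o$ to $v$ along a fixed path, cross an edge of length $k$, and retrace their steps. The corollary now follows from Theorem \ref{t:main}.
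\end{proof}

The last proof carries the contraction estimate of \cite[Proposition 3.1]{NPS} over to the calculus of Lemma \ref{l:rules}.

\begin{proof}[Proof of Theorem \ref{t:fourth}]
By Lemma \ref{l:rules}, the $F_k^{(i)}$ are uniformly bounded, so (1) $\Rightarrow$ (2) $\Rightarrow$ (3). Assume (3), and omit the index $k$.

For $F=x(f)$ and $G=y(g)$ of orders $n$ and $m$, put $F\ct{p}G=(x\ct{p}y)(f\ct{p}g)$. Rules (R1)--(R3) hold for these contractions, and give
\begin{equation}\label{e:cs}
\|F\ct{p}G\|_2^2=\la G\ct{m-p}G^*,\,F^*\ct{n-p}F\ra.
\end{equation}
Let $F=F^{(i)}$ and $n=n_i$. By ergodicity, $F\ct{n}F=\ff(F^2)1$, so \eqref{e:cs} gives $\|F\ct{0}F\|_2=\ff(F^2)$. Hence
\[
\ff(F^4)=2\ff(F^2)^2+\sum_{0<p<n}\|F\ct{p}F\|_2^2,
\]
and $F^{(i)}\ct{p}F^{(i)}\to0$ in $L^2$ for $0<p<n_i$.

For a word $w=w_1\cdots w_r$ in $[d]$, put $G_w=F^{(w_1)}\ct{0}\cdots\ct{0}F^{(w_r)}$, with $G_\emptyset=1$. For $x\in P_n$ and $y\in P_m$ with $n,m\ge1$, formula \eqref{e:prod} shows that $x\ct{0}y=(1-c_nt_n)(x\otimes y)$, so $\|x\ct{0}y\|_\infty\le2\|x\|_\infty\|y\|_\infty$. By (R0), contraction with $G_w$ is thus bounded on $L^2$, uniformly in $k$.

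We expand $F^{(i)}G_w$ by \eqref{e:prod}. The term $p=0$ is $G_{iw}$. The terms $0<p<n_i$ tend to zero by \eqref{e:cs}. If $w=jw'$ and the term $p=n_i$ is present, then by (R3) it equals
\[
\big(F^{(i)}\ct{q}F^{(j)}\big)\ct{n_i-q}G_{w'},\qquad q=n_i\wedge n_j.
\]
If $n_i=n_j$, this is $\ff(F^{(i)}F^{(j)})G_{w'}$ by ergodicity. If $n_i\ne n_j$, it tends to zero by \eqref{e:cs}, and $c(i,j)=0$. In all cases,
\[
F^{(i)}G_\emptyset=G_i,\qquad F^{(i)}G_{jw'}=G_{ijw'}+c(i,j)G_{w'}+o(1)\quad\text{in }L^2.
\]
Now iterate these relations. The errors remain $o(1)$ because the $F^{(i)}$ are uniformly bounded, and $\ff(G_w)=0$ for $w\ne\emptyset$. We obtain
\[
\ff(F^{(i_1)}\cdots F^{(i_r)})\longrightarrow\sum_{\pi\in NC_2(r)}\ \prod_{\{a,b\}\in\pi}c(i_a,i_b)=\ff(s_{i_1}\cdots s_{i_r}),
\]
which is (1).
\end{proof}

\end{document}
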